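# The Cost of Revising a Graphical Model: Augmented Markov Trees Are Optimal among Monotone Procedures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entering evidence and performing sensitivity analysis both replace one potential of a graphical model at a time. Almond and Kong introduced the *augmented* Markov tree for this task. Later authors made the cost of a revision logarithmic in the size of the model, at the price of roughly cubing the clique tables. This paper asks how cheap a revision can be, and gives four answers.

(1) For every model, a fixed augmented Markov tree, drawn at random once, has exactly the least amortized expected number of multiplications among all on-line procedures which only add and multiply.

(2) For such procedures, on models with $n$ potentials, $d$ outcomes per variable and cliques of size $k+1$, the worst-case cost is $d^{3k}\log(1+n/d^{2k-1})$, up to factors polynomial in $k$.

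(3) For every singly connected model we give a formula for the cost and construct one tree which attains it up to logarithmic factors. For minimization problems, under the all-pairs shortest paths hypothesis, no algorithm improves its exponent on any efficiently generated family whose cost grows polynomially with its size.

(4) With subtraction and division, the exponent $3k$ falls to between $2k$ and $\omega k$, where $\omega$ is the exponent of matrix multiplication. It equals $\omega$ when $k=1$.

Key Words: *Graphical Model, Markov Tree, Augmentation, Sensitivity Analysis, Adaptive Inference, Lower Bounds.*

## 1. Introduction and Background

A graphical model is seldom evaluated only once. Observations arrive, assessments are corrected, and the analyst tries alternatives. Almond and Kong[1991] designed their augmented tree with this in mind. Each component potential has a node of its own, so that it can be replaced and the change passed on by messages. They do not ask which tree makes revisions cheapest, or whether a Markov tree is the right device at all.

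A tree which is optimal for one propagation (Jensen and Jensen[1994]) may be poor for revisions. Take a Markov chain with $n$ tables and $d$ states. Its tree of cliques is a path, and carrying a change along it costs about $nd^2$. Delcher, Grove, Kasif and Pearl[1996] reduce the cost to $O(d^3\log n)$ by storing products of transition matrices. Acar *et al.*[2008] and Sümer *et al.*[2011] extend the method to general models, where it costs about $d^{3k}\log n$ for cliques of size $k+1$. The cube is a serious price, since the clique tables are often as large as the machine can handle. One might hope to avoid it by keeping several trees, by postponing work, or by rebuilding the tree as the questions change (Darwiche[1998]).

We show that none of these devices helps in the worst case, as long as the procedure only adds and multiplies. The best procedure for each individual model is an augmented Markov tree, and on some models the cube is unavoidable. For non-serial dynamic programming on singly connected models, we extend the comparison to all algorithms, under a standard hypothesis. We know of no earlier lower bound which accounts for the cube.

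Section 2 defines the problem, Section 3 builds the trees, and Section 4 treats procedures with more operations. Proofs are in Appendix I.

## 2. Background

### 2.1 Potentials and Revisions

Each variable $v$ has a finite *frame* $\Omega_v$ with at least two outcomes. For a set $I$ of variables write $\Omega_I=\prod_{v\in I}\Omega_v$. Let $\triangle$ be a set of $n\ge2$ non-empty sets of variables, called *components*, which together cover the variables. Each $I\in\triangle$ carries a table $\psi_I$ on $\Omega_I$. The normalization constant is

$$K=\sum_x\prod_{I\in\triangle}\psi_I(x_I). \tag{2.1}$$

The *minimization problem* replaces the sum by a minimum and the product by a sum. Write $M$ for the size of the largest table and $N$ for the total size of the tables.

A *revision* replaces one table by a new one. The new value of $K$ must be reported before the next revision is known.

Our running example is the *chain of order $k$*. It has variables $1,\dots,n+k$, each with $d$ outcomes, and components $I_i=\{i,\dots,i+k\}$ for $1\le i\le n$.

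### 2.2 Augmented Markov Trees

A *Markov tree* has nodes labeled by sets of variables, with the nodes containing any one variable forming a subtree. The *separator* of a link is the intersection of the labels at its ends.

For $A\subseteq\triangle$, let $\partial A$ be the set of variables which occur both in a member of $A$ and in a member of $\triangle-A$. We take an *augmented tree* $\mathcal T$ to be a rooted binary tree whose leaves are the components (compare Shenoy[1997]). An inner node *joins* the sets $A_1,A_2$ of components below its two children. Its label is $\partial A_1\cup\partial A_2$ and its cost is

$$c(A_1,A_2)=|\Omega_{\partial A_1\cup\partial A_2}|. \tag{2.2}$$

With these labels $\mathcal T$ is a Markov tree. The label of a node consists of the variables occurring in at least two of its three *parts* $A_1$, $A_2$ and $\triangle-(A_1\cup A_2)$.

A node multiplies the messages from its children and sums the result down to $\partial(A_1\cup A_2)$. This takes $c(A_1,A_2)$ multiplications, and the root produces $K$. A revision of $I$ affects only the ancestors of $I$, so it takes

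$$\mathrm{cost}_{\mathcal T}(I)=\sum_{\text{ancestors of }I}c(A_1,A_2) \tag{2.3}$$

multiplications. It takes at most $\mathrm{cost}_{\mathcal T}(I)+|\Omega_I|$ additions. Passing messages back down the same path gives the marginal on $I$ for the same order of work.

### 2.3 Three Kinds of Procedure

A *monotone procedure* treats table entries as indeterminates, and each revision brings fresh ones. During preprocessing and after each revision, it appends addition and multiplication gates to a circuit until some gate equals the current $K$. Gates may use table entries, positive constants and any earlier gate. The choice of gates may depend on coin tosses and on which components have been revised so far. Memory is unlimited, and we charge only for multiplications.

Circuits of minima and additions for the minimization problem are covered too, with the charge falling on additions. Such a circuit, if correct for all real tables, has the same Newton polytope as $K$ when read as a polynomial. The exponent vectors of $K$ are 0-1 vectors, so the circuit has the same monomials as $K$. Our proof uses nothing more.

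An *arithmetic procedure* may also subtract, divide and use any real constants. We charge it for every operation. A procedure of either kind has *amortized cost* $t$ if its expected total cost on every sequence of $T$ revisions is at most $C+tT$, with $C$ independent of $T$.

A *general algorithm* is any word-RAM program for tables of polynomially bounded integers. It has *amortized time* $t$ if $T$ revisions take time $N^{O(1)}+tT$, including the time to read the tables.

## 3. Building a Markov Tree for Revisions

### 3.1 The Optimal Tree

Let $\triangle_0\subseteq\triangle$ be the non-empty set of components which may be revised. For instance, it may consist of the single variables through which evidence is entered. For a probability distribution $\mu$ on $\triangle_0$, put

$$U_\mu=\min_{\mathcal T}\sum_I\mu(I)\,\mathrm{cost}_{\mathcal T}(I)=\min_{\mathcal T}\sum_{\text{inner nodes}}\mu(A_1\cup A_2)\,c(A_1,A_2), \tag{3.1}$$

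and let $U=\max_\mu U_\mu$.

**Theorem 1.** *The following hold for every model and every $\triangle_0$.*

*(a) If the revised components are drawn independently from $\mu$, every monotone procedure uses at least $TU_\mu$ multiplications in expectation for preprocessing and $T$ revisions.*

*(b) The least amortized cost of a monotone procedure is exactly $U$. It is attained by drawing one augmented tree from a suitable distribution and keeping it forever. Each revision then has expected cost at most $U$.*

The reason is that a stored number which depends on the components in $A$ stays valid for $1/\mu(A)$ revisions on average. Keeping it available therefore costs $\mu(A)$ per revision, however the work is scheduled. Lemmas 1a and 1b make this precise.

In the rest of the paper every component may be revised.

### 3.2 Models with Small Cliques

**Theorem 2.** *Let $k\ge1$, $d\ge2$, $n\ge8$, and put*

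$$F=d^{3k}\ln\!\left(1+n/d^{2k-1}\right).$$

*(a) Suppose a model has $n$ components and frames of size at most $d$, and is given with a tree of cliques of size at most $k+1$. In polynomial time one can build an augmented tree in which every revision costs $O(k^2F)$.*

*(b) For the chain of order $k$, $U\ge F/(192k)$.*

When $n\le d^{2k-1}$, $F$ is of order $nd^{k+1}$, the cost of starting afresh. Beyond that point $F$ is at least of order $d^{3k}$. Thus there is no useful compromise on the chain: a monotone procedure either pays for a full propagation or pays for the cube.

For $n\le d^{2k-1}$, ordinary inward propagation proves (a). For larger $n$ we use the steps below, which refine the balancing of Bodlaender[1989] and Sümer *et al.*[2011]. A *piece* is a connected subtree with at most two links leaving it.

1) *Insert intersection nodes.* Assign each component to a clique containing it. Each neighbor of a clique $C$ omits some variable $v\in C$, and so does each component assigned to $C$ other than $C$ itself. Group them by such a variable. Attach to $C$ one path of nodes labeled $C-\{v\}$ for each group, and connect one member of the group to each node of the path. Components become leaves, and a link between cliques becomes a link between their paths. The result has $m=O(kn)$ nodes, degrees at most $k+2$, and separators of size at most $k$.

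2) *Cut.* Delete at most $2d^k$ nodes, leaving pieces with at most $m/d^k$ nodes each.

3) *Balance.* Split each piece recursively by deleting a node, so that sizes are halved every two rounds. Stop at pieces with at most $d^{k-1}$ nodes.

4) *Join.* Use inward propagation within the smallest pieces, then undo the splits of Step 3. Finally use inward propagation among the pieces and nodes of Step 2.

Lemma 2a supplies the details, and Lemma 2b proves (b).

### 3.3 Singly Connected Models

A model is *singly connected* if the graph joining each component to its variables is a tree. Frames may have any sizes, and components any number of variables.

A *path* is a sequence $I_1,v_1,I_2,\dots,v_{r-1},I_r$ in this tree. Put $\delta_i=|\Omega_{v_i}|$ and $\delta_0=\delta_r=1$. For a set $X=\{p_1<\dots<p_q\}\subseteq\{1,\dots,r\}$, let

$$s_j=\min\{\delta_i:p_j\le i<p_{j+1}\}$$

be the smallest frame between consecutive members. Define

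$$W(X)=\sum_{j=1}^q\delta_{p_j-1}\delta_{p_j},\qquad \rho(X)=1+\sum_{j=1}^{q-1}\frac1{s_j},\qquad \kappa=\max\frac{W(X)}{\rho(X)}, \tag{3.2}$$

where the maximum is over all paths and all $X$. The *revision number* of the model is $\lambda=M+\kappa$.

For the chain of order 1, $\lambda$ is of order $d^2\min(n,d)$. Now let every $u$-th variable of a very long chain have only $s\le d$ outcomes, where $u\ge3$. Then $\lambda$ is of order $d^2\min(us,d)$. Frequent narrow variables therefore remove the cube.

**Theorem 3.** *For every singly connected model, one can build in polynomial time a single augmented tree in which every revision costs $O(\lambda\log^4N)$.*

The main step handles one path. Round the $\delta_i$ up to powers of two, the largest being $2^L$, and fix a budget $B$. An *item* is an interval of components which have already been joined. Its *weight* is the product of the two numbers $\delta_i$ at its ends. At first each component is an item. To *sweep* consecutive items is to join them from left to right.

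For $s=2^L,2^{L-1},\dots,2$ in turn:

1) Divide the items into *segments* at the boundaries between items where $\delta_i\le s$. A segment is *light* if its total weight is at most $B/s$.

2) Find the maximal strings of two or more light segments in which consecutive segments meet at a position with $\delta_i=s$.

3) In each string, sweep every segment. Then join the results into one item by a balanced binary tree.

At the end, sweep the remaining items. Try $B=1,2,4,\dots$ until their total weight is at most $B$. Lemma 3a analyzes this procedure, and Lemma 3b assembles the paths.

## 4. Procedures Which Are Not Monotone

### 4.1 Non-serial Dynamic Programming

We use two standard hypotheses about graphs with $\nu$ vertices and polynomially bounded integer edge weights.

- The *APSP hypothesis* says that all-pairs shortest paths cannot be computed in time $O(\nu^{3-\varepsilon})$ for any $\varepsilon>0$. Vassilevska Williams and Williams[2018] prove that the same then holds for finding the least weight of a triangle.
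- The *minimum-weight clique hypothesis* says that for no $h\ge3$ and $\varepsilon>0$ can the least weight of an $h$-clique be found in time $O(\nu^{h-\varepsilon})$.

**Theorem 4.** *Take any sequence of singly connected models whose $i$-th member can be generated in time $i^{O(1)}$ and has $N\le i^{O(1)}$ and $\lambda\ge i$. Under the APSP hypothesis, no general algorithm solves the minimization problem on this sequence in amortized time $O(\lambda^{1-\varepsilon})$, for any $\varepsilon>0$.*

The algorithm may be designed for the sequence. Thus the tree of Theorem 3 has the best exponent on every such family. The cube in Theorem 2 also holds against general algorithms.

**Theorem 5.** *Fix $k\ge1$ and $\varepsilon>0$. Under the minimum-weight clique hypothesis, no general algorithm solves the minimization problem on chains of order $k$ with at most $d^{2k}$ components in amortized time $O(d^{3k-\varepsilon})$.*

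These are proved in Lemmas 4, 5a and 5b.

### 4.2 Subtraction and Division

For probabilities, fast matrix multiplication improves on every monotone procedure. It cannot bring the exponent of $d$ below $2k$.

**Theorem 6.** *Fix $k\ge1$ and $\varepsilon>0$, and let $d\ge8$.*

*(a) Every model as in Theorem 2(a) has an arithmetic procedure costing $O(d^{(\omega+\varepsilon)k}\log n)$ per revision.*

*(b) On the chain of order $k$ with $n\ge3kd^k$, every arithmetic procedure has amortized cost $\Omega(d^{2k})$.*

*(c) On the chain of order 1 with $n\ge d$, every arithmetic procedure has amortized cost $\Omega(d^\omega)$.*

These bounds need no hypothesis. They are Lemmas 6a to 6c.

### 4.3 Remarks

Several tools are borrowed. Counting the monomials which pass through a gate is due to Jerrum and Snir[1982]. Komarath, Pandey and Rahul[2022] use that method to show that treewidth determines the monotone cost of a single evaluation. Fredman[1982] proves lower bounds for maintaining sums in a related model. The new step in Theorem 1 is to weight each gate by the rate at which it becomes obsolete.

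Backurs and Tzamos[2017] encode triangles and cliques in a Markov chain to bound the cost of one evaluation. Abboud *et al.*[2017] use related encodings for automata on compressed strings. The argument by algebraic independence in Lemma 6b follows Frandsen, Hansen and Miltersen[2001].

## 5. Extensions and Applications

When the revision frequencies $\mu$ are known, (3.1) is the criterion to use in constructing a tree. It is the total size of the inner nodes, with each node weighted by the chance that a revision falls below it. It can favor nodes much larger than the cliques of an optimal triangulation.

Several questions remain. Dynamic programming over sets of components minimizes (3.1) in about $3^n$ steps, but we have no efficient method for general models. We do not know how much is lost in Theorem 1(b) if the tree must be chosen without randomization. The arithmetic exponent for $k\ge2$ is determined here only if $\omega=2$. Finally, our lower bounds concern independent or worst-case revisions of unrestricted tables. Rebuilding the tree may still pay when successive revisions are close together, and tables with special structure may allow further savings.

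## Appendix I. Proofs of Technical Lemmas

For a gate $g$ of a monotone circuit, let $A_g$ be the set of components whose entries occur in its polynomial. A gate *feeds* an output if it is that output or has a directed path to it.

**Lemma 1a: The gates needed for one answer.** *Suppose an output has the same monomials as the current $K$. Then the gates feeding it involve only current tables, and $\sum\mu(A_g)\ge U_\mu$, where the sum is over the multiplication gates feeding it.*

Let $g$ feed the output. Follow a path from $g$ to the output, choosing a monomial of the other operand at each multiplication. Let $h$ be the product of these choices. Nothing cancels, so $h$ times any monomial of $g$ is a monomial of $K$.

A monomial of $K$ has one current entry from each component, and its entries agree on shared variables. Hence every monomial of $g$ has exactly one current entry from each component absent from $h$. These components form $A_g$. Moreover, all monomials of $g$ assign the same values to $\partial A_g$, namely the values assigned by $h$.

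Call a multiplication $g=g_1g_2$ feeding the output *proper* if $A_{g_1}$ and $A_{g_2}$ are non-empty. These sets are disjoint. Put $c_g=c(A_{g_1},A_{g_2})$. A joint outcome $x$ *fits* $g$ if it has the values fixed by $g_1$ on $\partial A_{g_1}$ and those fixed by $g_2$ on $\partial A_{g_2}$. A uniformly random $x$ fits $g$ with probability at most $1/c_g$.

For a given $x$, trace its monomial back from the output. At an addition, follow an operand containing the monomial. At a multiplication, factor it between the operands. The proper gates encountered are the inner nodes of an augmented tree. They are distinct, since their sets $A_g$ differ, and $x$ fits all of them. By (3.1),

$$U_\mu\le\sum_{g\text{ proper},\ x\text{ fits }g}\mu(A_g)\,c_g .$$

Averaging over $x$ proves the lemma. $\vdash$

**Lemma 1b: Theorem 1 holds.**

Regard preprocessing as step 0. A gate $g$ created at step $s$ can feed the answer at step $\tau\ge s$ only if no member of $A_g$ is revised in steps $s+1,\dots,\tau$. Given the coin tosses and the first $s$ revisions, this has probability $(1-\mu(A_g))^{\tau-s}$.

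Add the inequalities of Lemma 1a for $\tau=1,\dots,T$. The conditional expectation of the contribution of $g$ is at most

$$\mu(A_g)\sum_{j\ge0}(1-\mu(A_g))^j=1,$$

or is zero if $\mu(A_g)=0$. So $TU_\mu$ is at most the expected number of multiplication gates. This is (a), and letting $T\to\infty$ shows that every amortized cost is at least $U$.

Now apply the minimax theorem to the finite matrix $\mathrm{cost}_{\mathcal T}(I)$. It gives a distribution on trees under which the expected cost of each $I\in\triangle_0$ is at most $\max_\mu U_\mu=U$. $\vdash$

**Lemma 2a: Theorem 2(a) holds.**

Ordinary inward propagation uses $n-1$ joins, each within a clique. Its cost is at most $nd^{k+1}$, which is $O(F)$ when $n\le d^{2k-1}$. Assume $n$ is larger. Throughout, joins with an empty set of components are omitted.

For Step 2, root the tree. Repeatedly mark a lowest node whose remaining subtree has more than $m/d^k$ nodes, and set that subtree aside. This marks at most $d^k$ nodes. Delete them and their lowest common ancestors. Each remaining subtree has at most two links leaving it.

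For Step 3, delete a centroid if the piece has at most one leaving link. Otherwise, among the nodes on the path between the two leaving links, delete the one nearest a centroid. The resulting subtrees are pieces. Any one with more than half the nodes has only one leaving link, so it is halved in the next round.

There are three kinds of cost in Step 4.

- *A smallest piece.* Propagate toward one leaving link. Each join lies within one node label together with the separator of the other leaving link. There are at most $d^{k-1}$ joins, each costing at most $d^{2k+1}$.
- *Undoing a split at a node $C$.* First join the component held at $C$ and the subpieces with one leaving link. These $O(k)$ joins lie within $C$. At most two subpieces remain. Joining the first involves $C$ and one separator, hence at most $2k+1\le3k$ variables. Joining the second involves three separators, hence at most $3k$ variables.
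- *The final propagation.* There are $O(kd^k)$ joins. Each lies within one node label or two separators, and so costs at most $d^{2k}$.

A component passes through $O(\log(2+m/d^{2k-1}))$ splits, each costing $O(kd^{3k})$. Since $m=O(kn)$, the total is $O(k^2F)$. $\vdash$

**Lemma 2b: Theorem 2(b) holds.**

Let $\mu$ be uniform, take a tree attaining $U_\mu$, and put $R=2U_\mu$ and $x=R/d^{3k}$. Call a node *near* if the costs on its path to the root, including its own, total at most $R$. At least $n/2$ leaves are near. We bound their number from above.

Identify $I_i$ with $i$. A *change* at a node is an index $i$ such that $i$ and $i+1$ lie in different parts. The label then contains $S_i=\{i+1,\dots,i+k\}$. Call a node *big* if it has more than $2k$ leaves below it.

Every leaf other than $1$ and $n$ lies in a subtree hanging from the root paths of these two leaves. If such a subtree has leaf set $A$, its parent has changes at $\min A-1$ and $\max A$. The parent therefore costs at least $d^{k+1}$, and at least $d^{2k}$ if the subtree is big. So at most $2R/d^{k+1}$ hanging subtrees contain a near leaf, and at most $2R/d^{2k}$ of these are big.

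Consider a big node inside a hanging subtree, with leaf set $A$. It has changes at $i=\min A-1$, at $l=\max A$, and at some $j$ strictly between. Since $l-i>2k$, the sets $S_i$ and $S_l$ are disjoint and $S_j$ has a variable outside both. The node costs at least $d^{2k+1}$.

Suppose both its children are big. Then there is a change $j$ with $i+k\le j\le l-k$. Otherwise the components $i+k,\dots,l-k+1$ would lie in one part, and some child would have at most $2k-2$ leaves. For this $j$ the sets $S_i,S_j,S_l$ are disjoint, so the node costs at least $d^{3k}$.

Thus the near big nodes of one hanging subtree form a tree whose paths have at most $x$ branchings and at most $R/d^{2k+1}$ nodes. There are at most $2^xR/d^{2k+1}$ such nodes. Each is the lowest big ancestor of at most $4k$ leaves. Altogether,

$$\frac n2\le2+2k\cdot\frac{2R}{d^{k+1}}+4k\cdot\frac{2R}{d^{2k}}\cdot\frac{2^xR}{d^{2k+1}}\le2+8kd^{2k-1}(x+x^22^x).$$

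Comparing power series gives $x+x^22^x\le e^{3x}-1$. Since $n\ge8$,

$$3x\ge\ln\!\left(1+\frac n{32kd^{2k-1}}\right)\ge\frac1{32k}\ln\!\left(1+\frac n{d^{2k-1}}\right).$$

Finally $U\ge U_\mu=xd^{3k}/2$. $\vdash$

**Lemma 3a: One path.** *The procedure of Section 3.3 gives each component of a path a cost of $O(\kappa\log^3N)$.*

Joining the items between positions $a,b$ and $b,c$ costs at most $\delta_a\delta_b\delta_c$. A sweep starting at position $a$ therefore costs at most $\delta_a$ times the weight swept. At stage $s$, each light segment is swept at cost at most $B$.

Each join in the balanced tree also costs at most $B$. If the string has three or more segments, a middle one has weight at least $s^2$, so $s^3\le B$. If it has two, with outer ends $a$ and $c$, the first has weight at least $\delta_as$, so $\delta_as\delta_c\le(B/s)s$. Hence one stage adds $O(B\log N)$ to the cost of a component.

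Let $W$ be the total weight just before the last sweep. Consider a position with $\delta_i=s$ which still separates two items at that time. At stage $s$ it was next to a segment of weight more than $B/s$. The items of that segment are never changed afterward, because any later sweep through them would remove the position. Each such segment serves at most two positions. So there are at most $2Ws/B$ surviving positions with $\delta_i=s$, and

$$\sum_{\text{surviving inner positions}}1/\delta_i\le2LW/B.$$

An item formed at stage $s$ has $\delta_i\le s$ at its ends and $\delta_i\ge s$ inside. Let $X$ consist of the first component of each final item. With the rounded sizes, $W(X)\ge W$, and the numbers $s_j$ are exactly the surviving $\delta_i$. Rounding increases the ratio in (3.2) by a factor of at most 8. Therefore

$$W\le8\kappa\,(1+2LW/B).$$

Once $B\ge32L\kappa$, this gives $W\le16\kappa\le B$. The procedure thus stops with $B=O(L\kappa)$. There are $L=O(\log N)$ stages, and the last sweep costs at most $W\le B$. $\vdash$

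**Lemma 3b: Theorem 3 holds.**

Root the model at a component. Use the standard heavy-path decomposition, in which each component continues its path to the child component with the most descendants. A route to the root meets $O(\log N)$ of these paths. We build trees from the bottom up.

First absorb into each component $I$ the subtrees of its other children. Join the subtrees attached through one variable by a balanced tree, at cost at most $M$ per join. Then join these groups to $I$ one at a time, again at cost at most $M$ each. Since $I$ has at most $\log_2M$ variables, this adds $O(M\log N)$ to any cost. The enlarged components along a heavy path share only the variables of that path.

Apply Lemma 3a to the path. Unless it contains the root, first put its parent component at the front, to stand for the rest of the model. Afterward, re-root the resulting tree at that extra leaf, delete the leaf, and suppress the old root. Each remaining node has the same three parts as before, and hence the same cost. The cost of a route to the root is at most twice the previous maximum.

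Each heavy path thus contributes $O(\kappa\log^3N+M\log N)$, and the total is $O(\lambda\log^4N)$. $\vdash$

In the minimization problems below, a table entry which is not described is infinite. A sufficiently large integer serves for infinity, and edge weights are taken to be non-negative.

**Lemma 4: Theorem 4 holds.**

Suppose there is such an algorithm. It reads the tables, so $M=O(\lambda^{1-\varepsilon})$. Hence $\kappa-10M\ge\lambda/2$ for all late members of the sequence.

*Choosing the components.* Take a path and a set $X$ attaining $\kappa$. Remove the indices $1,2,r-1,r$, and every index $p$ with $\min(\delta_{p-1},\delta_p)<4$. An index of the latter kind is first or last in $X$, or is next to a gap with $s_j\le3$. So at most $10\rho(X)$ indices are removed, each of weight at most $M$. Of the rest, keep the heaviest residue class modulo 3. Removing indices never increases $\rho$, so the new set $X=\{p_1<\dots<p_q\}$ has

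$$W(X)/\rho(X)\ge(\kappa-10M)/3\ge\lambda/6.$$

*The states.* Gap $j$ consists of the variables $v_i$ with $p_j\le i<p_{j+1}$. Gaps $0$ and $q$ are the two ends of the path. Put $\sigma_0=\sigma_q=1$ and $\sigma_j=\max(1,\lfloor s_j/4\rfloor)$ otherwise. Each variable of gap $j$ has states (before, $\alpha$) and (after, $\alpha$), where $\alpha$ is a residue modulo $\sigma_j$.

The two variables beside $I_{p_j}$ also have

$$b_j=\lfloor\delta_{p_j-1}/2\rfloor\quad\text{and}\quad c_j=\lfloor\delta_{p_j}/2\rfloor$$

*active* states, respectively. All these states fit in the frames. Tables off the path are zero, and tables on it ignore variables off it. The first table requires a "before" state and the last an "after" state. Every other table with index outside $X$ copies these states at cost zero.

*The revisions.* Take a weighted tripartite graph with $\nu\ge N^2$ vertices in each part. Run a clock $\tau=0,1,\dots$. For each $j$, divide time into *epochs* of $u_j=\min(\sigma_{j-1},\sigma_j)$ ticks. In an epoch, member $j$ receives a *box*: one vertex $a_{\tau'}$ of the first part for each tick $\tau'$, together with $b_j$ vertices of the second part and $c_j$ of the third. The latter are identified with its active states.

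At the start of the epoch, revise three tables so that the following moves are allowed, for each tick $\tau'$ of the epoch and all active $b,c$.

- Table $p_j-1$ may move from (before, $\tau'\bmod\sigma_{j-1}$) to $b$, at cost $w(a_{\tau'},b)$.
- Table $p_j$ may move from $b$ to $c$, at cost $w(b,c)$. At cost zero it may also replace the residue $\tau'\bmod\sigma_{j-1}$ by $\tau'\bmod\sigma_j$, keeping the word "before" or "after".
- Table $p_j+1$ may move from $c$ to (after, $\tau'\bmod\sigma_j$), at cost $w(c,a_{\tau'})$.

A joint outcome of finite cost uses the active states of exactly one member. The ticks of an epoch are distinct modulo both $\sigma_{j-1}$ and $\sigma_j$. Working inward from gaps $0$ and $q$, it follows that at time $\tau$ every residue in the outcome is the residue of $\tau$. The minimum at time $\tau$ is therefore the least weight of a triangle $(a_\tau,b,c)$ in any of the current boxes.

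*The count.* Let $W'=\sum b_jc_j\ge W(X)/9$. Cover the first part by giving member $j$ a share of $\lceil\nu b_jc_j/W'\rceil\ge u_j$ vertices. The triples on this share are covered by at most $16\nu^3/(W'u_j)$ boxes. A member which finishes early repeats a box. So $O(\nu^3/W')$ ticks examine every triangle. Since $\sum1/u_j\le16\rho(X)$, the number of revisions is

$$O\!\left(\nu^3\rho(X)/W(X)\right)=O(\nu^3/\lambda).$$

Each takes time $O(M\log N)$ to prepare.

Given $\nu$, use the model with index $i=\lceil\nu^{1/C}\rceil$. Choose the constant $C$ so that $N^2$ and the generation and preprocessing times are at most $\nu$ for large $\nu$. The lightest triangle is then found in time $O(\nu^{3-\varepsilon/C}\log\nu)$, contrary to the hypothesis. $\vdash$

**Lemma 5a: A chain of order $k$ can carry a register.** *Let $p=\lfloor d/8\rfloor$ and $D=p^k$. A state consists of a mode in $\{0,1,2,3\}$ and a register with $D$ values. Each of the following operations can be carried out by $k$ consecutive tables.*

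- *Toll$(f)$ keeps the state and charges $f(\text{state})$. Changing $f$ takes one revision.*
- *Jump$(i,b,f)$ lets every state pass unchanged at no cost. It also lets a state $(i,a)$ become $(i+1,b)$ at cost $f(a)$.*

Each variable holds a base-$p$ digit, a mode and a flag. Divide the variables into consecutive groups of $k$. The digits of a group form the register, and its last variable gives the mode.

The first of the $k$ tables sees the whole old group and the first new variable. It sets the new mode, sets the flag to record whether a jump is taken, and makes the charge. Each later table copies the mode and flag to the next new variable. The $j$-th table also sees the $j$-th old and new digits. It sets the new digit to the old one if there is no jump, and to the $j$-th digit of $b$ otherwise. $\vdash$

**Lemma 5b: Theorem 5 holds.**

We may assume $\varepsilon\le1$. Take a weighted complete $(\ell+4)$-partite graph with $D$ vertices in each part. Write a clique as $(z,a,y,b,c)$, where $z$ is an $\ell$-tuple. Let $w(z,b)$ denote the total weight between $z$ and $b$. The chain has one block for each $y$, made of these operations in order:

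1) For each $b$, Jump$(0,b,f)$ with $f(a)=w(a,y)+w(a,b)+w(y,b)$.
2) A toll charging $w(z,y)+w(z,b)$ in state $(1,b)$.
3) For each $c$, Jump$(1,c,f)$ with $f(b)=w(b,c)+w(y,c)$.
4) A toll charging $w(z,c)$ in state $(2,c)$ and forbidding mode 1.
5) For each $a'$, Jump$(2,a',f)$ with $f(c)=w(c,a')$.
6) A toll forbidding mode 2.

These tolls charge nothing in other states. One further toll at the start of the chain forces the state $(0,a)$, and one at the end forces $(3,a)$. There are $k(3D^2+3D+2)\le d^{2k}$ tables.

An outcome of finite cost makes all three jumps in one block. So the minimum is the least weight of a clique containing $z$ and $a$, apart from the edges among $z$ and $a$, which we add directly.

For each $z$, revise the $2D$ tolls of types 2 and 4. Then run through all $a$ by revising the two end tolls. This takes $4D^{\ell+1}$ revisions in all. Choose $\ell$ so that preprocessing takes time $O(D^\ell)$. Each revision can be prepared in time $O(d^{k+1})$, so the lightest clique is found in time $O(D^{\ell+4-\varepsilon/k})$. This contradicts the hypothesis. $\vdash$

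**Lemma 6a: Theorem 6(a) holds.**

Apply Step 1 of Section 3.2, and then apply Step 3 to the whole tree until only single nodes remain. For a piece with two leaving links, store its summed-out potential as a matrix indexed by the two separators. Put zero where the row and column disagree on a shared variable. For a piece with one leaving link, store a vector.

To undo a split at $C$, multiply the table at $C$ by the adjacent vectors and sum down to the remaining separators. Then perform at most two products of matrices of order at most $d^k$. A revision affects $O(\log n)$ splits. $\vdash$

**Lemma 6b: Theorem 6(b) holds.**

Read Lemma 5a multiplicatively, so that a free move has weight 1 and a forbidden move has weight 0. Consider a toll, followed by Jump$(0,b,a\mapsto Y_{ab})$ for each $b$, followed by a second toll. Here the $Y_{ab}$ are $D^2$ indeterminates. Set any later tables to 1. This is one specialization of the tables of the chain.

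In the unspecialized chain, revise the first tables of the two tolls alternately. After each pair of revisions, $K$ is a bilinear form in the two fresh tables. Under the specialization, $D^2$ of its coefficients become non-zero multiples of the distinct $Y_{ab}$. These coefficients are therefore algebraically independent over $\mathbb R$.

Suppose the pair of revisions uses $t$ operations. They read at most $2t$ earlier values, which generate a field $\mathbb F$ over $\mathbb R$. Then $K$ is a rational function of the fresh entries over $\mathbb F$. It is also a polynomial in them, so its coefficients lie in $\mathbb F$. Comparing transcendence degrees gives $2t\ge D^2$. $\vdash$

**Lemma 6c: Theorem 6(c) holds.**

We use three published facts.

- A circuit of size $t$ for a rational function yields one of size $O(t)$ for its gradient (Baur and Strassen[1983]).
- At a point where a circuit of size $t$ does not divide by zero, the quadratic Taylor terms of all its outputs are linear combinations of $O(t)$ products of linear forms (Strassen[1973]).
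- The direct sum of $q$ tensors for $p\times p$ matrix multiplication has border rank at least $qp^\omega$ (Schönhage[1981]).

Put $p=\lfloor d/4\rfloor$. An epoch first revises tables $2,\dots,3p+1$. It then revises tables $1$ and $3p+2$ as a pair, $p$ times. Let $G$ be the sum of the $p$ answers which follow these pairs. Give all earlier entries generic real values. If the epoch uses $t$ operations, $G$ is a polynomial in the fresh entries with a circuit of size $t+p$. By the first two facts, its tensor of third derivatives has rank $O(t+p)$ on a dense set of points. It therefore has border rank $O(t+p)$ at every point.

Now use states $(i,a)$ with $0\le i\le3$ and $1\le a\le p$. Divide the middle tables into $p$ blocks of three, and let each table pass modes 0 and 3 unchanged. In block $y$, let the three tables also move from mode 0 to 1, from 1 to 2, and from 2 to 3, with weight matrices $P_y$, $Q_y$ and $R_y$. All other entries are zero. Let the $a$-th pair of end tables select the states $(0,a)$ and $(3,a)$.

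On this affine subspace $G$ is a non-zero multiple of

$$\sum_{y=1}^p\operatorname{tr}(P_yQ_yR_y).$$

Its third derivatives thus restrict to a direct sum of $p$ matrix multiplication tensors. The third fact gives $t=\Omega(p^{1+\omega})$. An epoch has $5p$ revisions, so the amortized cost is $\Omega(d^\omega)$. $\vdash$
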